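# A Short Proof of Structure Identifiability for Continuous Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodelman, Shelton and Koller showed that a process describable by a continuous time Bayesian network (CTBN) has a unique minimal graph, and argued that their Bayesian score selects this graph as the data grow. Their argument goes through the BIC approximation and treats missing and spurious edges separately. We give a short, complete proof that needs neither step. One exact identity for the likelihood, used twice, shows that a graph is scored by the prior mass it places near the true process. Consistency then follows by counting parameters. The same argument covers processes with vanishing intensities, where the BIC formula can fail, and gives that formula as a corollary when all intensities are positive.

## 1 Introduction

A graph learned from the trajectories of a dynamic system is usually read as a statement about which parts of the system drive which others. This reading is justified only if the system determines the graph and the learning procedure finds it.

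For *continuous time Bayesian networks (CTBNs)* (Nodelman et al., 2002), both questions were addressed by Nodelman et al. (2003), whom we cite as NSK. They characterize the graphs that can represent a given process and deduce that there is a smallest one (their Theorems 5.3–5.6). Their analysis culminates in the statement that the Bayesian score is *consistent*: with probability tending to one, the smallest graph beats every other (their Theorem 5.9).

NSK sketch the standard proof, which has three parts when written out. First, the score of each graph is replaced by its BIC approximation (Schwarz, 1978; Haughton, 1988), using Laplace's method or Stirling's formula. Second, a graph with a missing edge is shown to lose a linear amount of likelihood, by analyzing the limit of its misspecified fit. Third, a graph with spurious edges is shown to gain only a bounded amount, usually by a Wilks-type theorem. The same plan appears in recent work on other Markov models (Fuh & Pang, 2027); Chib and Kuffner (2016) survey the area. For CTBNs, Shpak et al. (2020) use martingale concentration to prove consistency of a different, Lasso-based procedure.

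In this paper we dispose of all wrong graphs with a single inequality. The product of the likelihoods at two parameter vectors equals the squared likelihood at their geometric mean, times an explicit Gaussian factor. This identity bounds the likelihood from above everywhere and from below near the truth. Once every state is observed for a positive fraction of the time, the only probabilistic estimate required is the variance of a transition count. We use no asymptotic expansion, no central limit theorem, and no fit of a wrong model. We prove the representation theorems as well, and assume no result of NSK.

Two of the ingredients are familiar. Comparing models by the prior mass of small balls is the method of Ghosal et al. (2008), who carry it out for independent samples using tests and entropy bounds; it also underlies the theory of Watanabe (2009). The identity is the pathwise form of the classical Hellinger computation for point processes (Jacod & Shiryaev, 2003; Birgé, 2007). Our contribution is to obtain both likelihood bounds directly from it, which makes the remaining machinery unnecessary.

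## 2 Continuous Time Bayesian Nets

We begin by fixing notation. There are variables $X_1,\dots,X_n$, each with a finite set $Val(X_i)$ of at least two values. A *state* $s$ assigns a value $s_i$ to every $X_i$.

### 2.1 Markov Processes

A *move* is an ordered pair of states that differ in exactly one variable. Let $\mathcal E$ be the set of moves. A homogeneous Markov process is *variable-based* if all its transitions are moves. Such a process is specified by a vector of intensities $\lambda\in[0,\infty)^{\mathcal E}$. We write $\lambda_i(s,y)$ for the intensity with which $X_i$ jumps to $y$ from state $s$, and $\lambda_i(s)$ for the vector $(\lambda_i(s,y))_{y\ne s_i}$.

Two processes are *stochastically equivalent* if they have the same transition probabilities. The intensity matrix $\mathbf Q$ determines these probabilities as $\exp(t\mathbf Q)$ and is their derivative at $t=0$. Equivalence is therefore just equality of intensity vectors.

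### 2.2 Continuous Time Bayesian Networks

**Definition 2.1** *A* CTBN *consists of a directed graph $\mathcal G$ on the variables, with cycles allowed but no self-loops, and a collection of conditional intensities $q_{xy|\mathbf u}\ge0$. There is one for each variable $X_i$, each pair $x\neq y$ in $Val(X_i)$, and each assignment $\mathbf u$ to the parents $\mathbf U_i$ of $X_i$. The CTBN defines the process*

$$\lambda_i(s,y)=q_{s_iy|\mathbf u},\qquad \mathbf u=\text{the restriction of } s \text{ to } \mathbf U_i. \tag{1}$$

We call $(q_{xy|\mathbf u})_{y\ne x}$ a *row*. Moves that receive the same parameter in Eq. (1) are *tied* by $\mathcal G$. The number of parameters is

$$Dim[\mathcal G]=\sum_i|Val(X_i)|\,\bigl(|Val(X_i)|-1\bigr)\,|Val(\mathbf U_i)|,$$

and it increases strictly when an edge is added. As in NSK, the initial distribution plays no part in the score.

## 3 CTBN Likelihoods and Priors

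Fix the true variable-based process $r\in[0,\infty)^{\mathcal E}$. The data $D$ are independent, fully observed trajectories of $r$. Each is observed for a fixed time, or more generally up to a stopping time of finite mean. We measure the amount of data by the expected total observation time $N$. The notation $O_P(1)$ means bounded in probability as $N\to\infty$.

For a move $e$, let $M_e$ be the number of times it occurs, and let $T_e$ be the total time spent in the state from which it starts. Thus $\mathbb E\,T_e\le N$.

**Definition 3.1** *The data* cover the state space *if there is a constant $c>0$ such that the event $A=\{T_e\ge cN\text{ for all }e\}$ has probability tending to one.*

We assume coverage throughout. By the law of large numbers, it holds for a growing number of identically distributed trajectories in which each state has positive expected occupation time. By the ergodic theorem (Norris, 1997), it holds for one long trajectory of an irreducible process. NSK leave such a condition implicit; Section 4.3 shows that it cannot simply be dropped.

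### 3.1 The Likelihood Function

The likelihood of a process $\lambda$ is

$$L(\lambda)=\prod_{e}\lambda_e^{M_e}\exp(-\lambda_eT_e),$$

with $0^0=1$. Collecting tied moves gives the usual CTBN likelihood, but the form above is the same for every graph. Almost surely $M_e=0$ whenever $r_e=0$, so $L(r)>0$.

Since $\lambda_e+\mu_e=2\sqrt{\lambda_e\mu_e}+(\sqrt{\lambda_e}-\sqrt{\mu_e})^2$, any two processes $\lambda,\mu$ satisfy

$$L(\lambda)\,L(\mu)=L\bigl(\sqrt{\lambda\mu}\bigr)^2\exp\Bigl(-\sum_eT_e\bigl(\sqrt{\lambda_e}-\sqrt{\mu_e}\bigr)^2\Bigr), \tag{2}$$

where operations on vectors are taken coordinatewise. This is the identity on which the proof rests. To use it, we need to know that no process fits the data much better than the true one. Define

$$K=\sup_\lambda \frac{L(\lambda)}{L(r)},\qquad J=\exp\Bigl(\frac9N\sum_eT_e\Bigr).$$

**Lemma 3.2** *Both $J$ and $K$ are $O_P(1)$.*

**Proof.** For $J$, apply Markov's inequality to $\sum_e T_e/N$.

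For $K$, follow $Z=M_e-r_eT_e$ along one trajectory. While the process is in the starting state of $e$, $Z$ jumps by $1$ at rate $r_e$ and decreases at speed $r_e$; otherwise it is constant. In that state $Z$ has drift $0$ and $Z^2$ has drift $r_e(2Z+1)-2r_eZ=r_e$. So $Z$ and $Z^2-r_eT_e$ are martingales, as is standard for counting processes (Brémaud, 1981). Stopping, and summing over independent trajectories, gives

$$\mathbb E\,(M_e-r_eT_e)^2=r_e\,\mathbb E\,T_e\le r_eN. \tag{3}$$

On $A$, each factor of $L$ is largest at $\lambda_e=M_e/T_e$. Moves with $r_e=0$ contribute nothing to $\ln K$. Hence, by $\ln z\le z-1$,

$$\ln K=\sum_{e:\,r_e>0}\Bigl(M_e\ln\frac{M_e}{r_eT_e}-M_e+r_eT_e\Bigr)\le\sum_{e:\,r_e>0}\frac{(M_e-r_eT_e)^2}{c\,r_eN}.$$

By Eq. (3), the last sum has mean at most $|\mathcal E|/c$. Markov's inequality finishes the proof. ∎

We measure the distance of a process from the truth by

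$$\Delta(\lambda)=\max_e\bigl|\sqrt{\lambda_e}-\sqrt{r_e}\bigr|.$$

**Lemma 3.3** *On the event $A$, for all large $N$:*

*(a) $L(\lambda)\le K^2L(r)\exp\bigl(-cN\Delta(\lambda)^2\bigr)$ for every $\lambda$;*

*(b) $L(\lambda)\ge L(r)/(JK)$ for every strictly positive $\lambda$ with $\Delta(\lambda)\le N^{-1/2}$.*

**Proof.** For (a), take $\mu=r$ in Eq. (2) and use $L(\sqrt{\lambda r})\le KL(r)$.

For (b), take $\mu=r^2/\lambda$, so that $\sqrt{\lambda\mu}=r$. For large $N$ we have $\lambda_e\ge r_e/4$ for all $e$, and so

$$\bigl|\sqrt{\lambda_e}-\sqrt{\mu_e}\bigr|=\bigl|\sqrt{\lambda_e}-\sqrt{r_e}\bigr|\,\bigl(1+\sqrt{r_e/\lambda_e}\bigr)\le3N^{-1/2}.$$

Eq. (2) now gives $L(\lambda)L(\mu)\ge L(r)^2/J$, while $L(\mu)\le KL(r)$. ∎

### 3.2 The Bayesian Approach

The conjugate prior of NSK makes the rows independent. Within a row we drop the subscripts $x,\mathbf u$ and write the entries as $q_y=q\theta_y$, where $q=\sum_yq_y$. The exit rate $q$ has density proportional to $q^\alpha\exp(-\tau q)$. Independently, $\theta$ is Dirichlet with parameters $\alpha_y$. The hyperparameters $\alpha\ge0$, $\tau>0$ and $\alpha_y>0$ may depend on the row and on the graph, but not on $N$.

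For a row with $k$ entries, the change of variables has Jacobian $q^{k-1}$. The density of the row is therefore proportional to

$$q^{\,\alpha+1-\sum_y\alpha_y}\exp(-\tau q)\prod_yq_y^{\alpha_y-1}, \tag{4}$$

which is continuous and positive on $(0,\infty)^k$.

Let $\pi_{\mathcal G}$ be the distribution of $\lambda$ induced by this prior through Eq. (1). It is concentrated on strictly positive vectors. The *Bayesian score* is

$$\text{score}_B(\mathcal G:D)=\ln P(D\mid\mathcal G)+\ln P(\mathcal G),\qquad P(D\mid\mathcal G)=\int L\,d\pi_{\mathcal G},$$

where the structure prior $P(\mathcal G)$ is fixed and positive.

## 4 Structure Identifiability

We first identify the graph that ought to be learned, and then show that the score selects it.

### 4.1 Representational Ability

**Definition 4.1** *A graph $\mathcal G$ is an* S-map *for $r$ if some CTBN over $\mathcal G$ is stochastically equivalent to $r$.*

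Define $\mathcal G^*$ to contain the edge $X_j\to X_i$, for $j\ne i$, exactly when $r_i(s)\ne r_i(s')$ for some states $s,s'$ that differ only in $X_j$.

**Theorem 4.2** *For any variable-based process $r$ and any graph $\mathcal G$, the following are equivalent:*

*(i) $\mathcal G$ is an S-map for $r$;*

*(ii) for every $i$, we have $r_i(s)=r_i(s')$ whenever $s$ and $s'$ agree on $X_i$ and its parents in $\mathcal G$;*

*(iii) $\mathcal G^*\subseteq\mathcal G$.*

*When they hold, the conditional intensities over $\mathcal G$ that represent $r$ are unique.*

**Proof.** By Section 2.1, (i) says that Eq. (1) can be solved with $\lambda=r$. This is possible exactly when tied moves have equal intensities, which is (ii), and Eq. (1) then displays the unique solution.

If (ii) holds, changing a non-parent of $X_i$ never changes $r_i$, which gives (iii). Conversely, assume (iii) and let $s,s'$ be as in (ii). Turn $s$ into $s'$ one variable at a time. No variable that we change is $X_i$ or a parent of $X_i$ in $\mathcal G^*$, so no step changes $r_i$. ∎

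This routine argument gives Theorems 5.3–5.6 of NSK at once: the complete graph is always an S-map, its parameters are unique, (ii) characterizes the S-maps, and $\mathcal G^*$ is the smallest. The condition in their Theorem 5.5 must be read as equality of whole rows, as in (ii), and not only of exit rates.

### 4.2 Identifiability

**Definition 4.3** *The score is* consistent *if, with probability tending to one as $N\to\infty$, every graph $\mathcal G\neq\mathcal G^*$ scores strictly lower than $\mathcal G^*$.*

Lemma 3.3 reduces the comparison of any two graphs to a comparison of their priors near $r$.

**Theorem 4.4** *Let $a,b>0$. Suppose that, as $\varepsilon\to0$, the graphs $\mathcal G$ and $\mathcal H$ satisfy $\pi_{\mathcal G}(\Delta\le\varepsilon)=O(\varepsilon^a)$ and $\pi_{\mathcal H}(\Delta\le\varepsilon)=\Omega(\varepsilon^b)$. Then*

$$\frac{P(D\mid\mathcal G)}{P(D\mid\mathcal H)}=O_P\bigl(N^{(b-a)/2}\bigr).$$

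**Proof.** Probabilities are at most one, so for some $C$ the bound $\pi_{\mathcal G}(\Delta\le\varepsilon)\le C\varepsilon^a$ holds for all $\varepsilon>0$. Hence

$$\int\exp(-cN\Delta^2)\,d\pi_{\mathcal G}=\int_0^\infty\exp(-t)\,\pi_{\mathcal G}(cN\Delta^2\le t)\,dt=O(N^{-a/2}).$$

On $A$, apply Lemma 3.3(a) to the numerator and Lemma 3.3(b) to the denominator:

$$\frac{P(D\mid\mathcal G)}{P(D\mid\mathcal H)}\le JK^3\,\frac{\int\exp(-cN\Delta^2)\,d\pi_{\mathcal G}}{\pi_{\mathcal H}(\Delta\le N^{-1/2})}=JK^3\cdot O\bigl(N^{(b-a)/2}\bigr).$$

By Lemma 3.2, $JK^3=O_P(1)$. ∎

It remains to measure the prior mass. We write $f\asymp g$ if $f/g$ is bounded above and away from zero for small $\varepsilon$.

**Lemma 4.5** *If $\mathcal G$ is not an S-map, then $\pi_{\mathcal G}(\Delta\le\varepsilon)=0$ for small $\varepsilon$. If $\mathcal G$ is an S-map and every $r_e$ is positive, then $\pi_{\mathcal G}(\Delta\le\varepsilon)\asymp\varepsilon^{Dim[\mathcal G]}$.*

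**Proof.** In the first case $\mathcal G$ ties two moves with $r_e\ne r_{e'}$. Every process over $\mathcal G$ then has $\Delta\ge\frac12|\sqrt{r_e}-\sqrt{r_{e'}}|$. In the second case, $\{\Delta\le\varepsilon\}$ is a box in the $Dim[\mathcal G]$ parameters. Its sides have length $\asymp\varepsilon$, and it shrinks to a point where the prior density is continuous and positive. ∎

We can now prove the main theorem. We do so first in the regular case, which is the setting of the BIC argument of NSK.

**Theorem 4.6** *Suppose that every $r_e$ is positive. Then, for every $\mathcal G\ne\mathcal G^*$,*

$$\text{score}_B(\mathcal G:D)\le\text{score}_B(\mathcal G^*:D)-\tfrac12\ln N+O_P(1). \tag{5}$$

*In particular, the Bayesian score is consistent.*

**Proof.** By Theorem 4.2, $\mathcal G^*$ is an S-map and every other S-map has more parameters. By Lemma 4.5, Theorem 4.4 therefore applies with $\mathcal H=\mathcal G^*$, $b=Dim[\mathcal G^*]$ and $a=b+1$. This gives Eq. (5). There are finitely many graphs, so consistency follows. ∎

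### 4.3 Vanishing Intensities

When some $r_e$ are zero, only the computation of prior mass changes. Let $\mathcal G$ be an S-map. Give a row of $\mathcal G$ with true entries $(\rho_y)$ the *weight*

$$\#\{y:\rho_y>0\}+2\sum_{y:\,\rho_y=0}\alpha_y\quad\text{if }\rho\ne0,\qquad\qquad 2(\alpha+1)\quad\text{if }\rho=0.$$

Let $\kappa(\mathcal G)$ be the sum of the weights. It equals $Dim[\mathcal G]$ when no intensity vanishes.

**Lemma 4.7** *For every S-map $\mathcal G$, we have $\pi_{\mathcal G}(\Delta\le\varepsilon)\asymp\varepsilon^{\kappa(\mathcal G)}$.*

**Proof.** The mass is a product over rows. If $\rho\ne0$, then $q$ stays away from $0$ and $\infty$ on the box, so Eq. (4) is comparable to $\prod_yq_y^{\alpha_y-1}$. An entry with $\rho_y>0$ contributes a factor $\asymp\varepsilon$. An entry with $\rho_y=0$ ranges over $[0,\varepsilon^2]$ and contributes $\asymp\varepsilon^{2\alpha_y}$. If $\rho=0$, the box lies between $\{q\le\varepsilon^2\}$ and $\{q\le k\varepsilon^2\}$, both of which have mass $\asymp\varepsilon^{2(\alpha+1)}$. ∎

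Adding parents to a variable splits each of its rows into several. Call the hyperparameters *balanced* if, in every such split, each of $\alpha$ and the $\alpha_y$ is at most the sum of its counterparts in the new rows. Both usual conventions are balanced: using the same hyperparameters for all parent assignments and parent sets, and dividing fixed imaginary counts among the parent assignments.

**Theorem 4.8** *With balanced hyperparameters, Eq. (5) holds, and the Bayesian score is consistent, for every variable-based process whose data cover the state space.*

**Proof.** Let $\mathcal G\supsetneq\mathcal G^*$. Each row of $\mathcal G^*$ splits into $m\ge1$ rows of $\mathcal G$ with the same true entries, and $m\geq2$ for some row. The part of the weight that does not involve hyperparameters is at least $1$ and is multiplied by $m$. The rest does not decrease, by balance. Thus $\kappa(\mathcal G)\ge\kappa(\mathcal G^*)+1$. Graphs that do not contain $\mathcal G^*$ are covered by the first part of Lemma 4.5. Apply Theorem 4.4 with $\mathcal H=\mathcal G^*$, $b=\kappa(\mathcal G^*)$ and $a=b+1$. ∎

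For arbitrary hyperparameters, Theorem 4.4 shows that the score is consistent if $\kappa(\mathcal G)>\kappa(\mathcal G^*)$ for all $\mathcal G\supsetneq\mathcal G^*$. It also shows that the score is inconsistent if some such $\mathcal G$ has $\kappa(\mathcal G)<\kappa(\mathcal G^*)$. The following examples show that neither hypothesis of Theorem 4.8 can be omitted.

**Example 4.9** *Let $X\in\{1,2,3\}$ and $Y\in\{0,1\}$ evolve independently. Let all intensities equal $1$, except that $X$ never jumps from $1$ to $3$. The process is irreducible and $\mathcal G^*$ is empty. Give the forbidden jump the Dirichlet hyperparameter $5$ in $\mathcal G^*$, and $1$ in each of the two corresponding rows of the graph $\mathcal G$ with the single edge $Y\to X$. Then $\kappa(\mathcal G^*)=17$ and $\kappa(\mathcal G)=16$, so $\mathcal G$ beats $\mathcal G^*$ with probability tending to one.*

**Example 4.10** *Let $Y$ start at $0$ and never move, so that coverage fails. The intensities of $X$ given $Y=1$ do not affect the distribution of the data, yet they decide whether $Y\to X$ belongs to $\mathcal G^*$. No score can be consistent for both possibilities.*

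### 4.4 The BIC Approximation

We have not needed the BIC approximation (Theorem 5.8 of NSK), but it follows by moving the center of the argument.

**Corollary 4.11** *Suppose that every $r_e$ is positive. For any graph $\mathcal G$, with maximum likelihood process $\hat\lambda$,*

$$\text{score}_B(\mathcal G:D)=\ln L(\hat\lambda)-\frac{\ln N}2\,Dim[\mathcal G]+O_P(1).$$

**Proof.** Each entry of $\hat\lambda$ is $\sum M_e/\sum T_e$ over a class of tied moves. By Eq. (3) and coverage, $M_e/T_e\to r_e$ in probability. So, with probability tending to one, all entries of $\hat\lambda$ lie in a fixed compact subinterval of $(0,\infty)$.

If $\lambda$ is a positive process over $\mathcal G$, so are $\sqrt{\lambda\hat\lambda}$ and $\hat\lambda^2/\lambda$. The proof of Lemma 3.3 therefore applies to such $\lambda$, with $\hat\lambda$ in place of $r$ (also in $\Delta$) and with $K=1$. The box estimate of Lemma 4.5 is uniform over centers in a compact set of positive parameters. Integrating the two bounds as in Theorem 4.4 gives, for a constant $C$ and with probability tending to one,

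$$\frac1{CJ}\le N^{Dim[\mathcal G]/2}\,\frac{P(D\mid\mathcal G)}{L(\hat\lambda)}\le C.$$

Take logarithms and use $J=O_P(1)$. ∎

By Eq. (3) and coverage, the logarithm of the total number of transitions is $\ln N+O_P(1)$. That number may therefore replace $N$ here, as may the number of identically distributed trajectories.

## 5 Discussion and Conclusions

We have shown that the consistency of the Bayesian score for CTBNs follows from one identity, one variance bound, and the volume of a box. Missing and spurious edges are penalized for the same reason: a wrong graph puts too little prior mass near the true process. A missing edge leaves no mass there, and a spurious edge spreads the mass over more dimensions.

It is useful to compare this with the most direct completion of the argument of NSK, which applies Stirling's formula to the closed form of the score. That proof also needs a bound like Lemma 3.2, to control overfitting. In addition, it must expand the Gamma and Dirichlet terms, treat zero counts separately, and establish a likelihood gap for each misspecified graph. Here Eq. (2) replaces all of these steps. Conjugacy is not used either: Theorem 4.6 holds for any proper priors with continuous positive densities on the conditional intensities.

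Like the original theorem, ours concerns a fixed set of variables, complete observations, and the global maximizer of the score. The constants depend on the least visited joint state, so the proof does not give useful sample sizes for large networks. With hidden variables the likelihood becomes a mixture and Eq. (2) no longer holds, so that case needs a different argument.

## References

Birgé, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes–Monograph Series, 55*, 32–64. arXiv:math/0609549.

Brémaud, P. (1981). *Point processes and queues: Martingale dynamics*. New York: Springer-Verlag.

Chib, S., & Kuffner, T. A. (2016). *Bayes factor consistency*. arXiv:1607.00292.

Fuh, C.-D., & Pang, T. (2027). *Bayesian information criterion for general hidden Markov models: Consistency and optimal error exponents*. arXiv:2612.43516.

Ghosal, S., Lember, J., & van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics, 2*, 63–89.

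Haughton, D. M. A. (1988). On the choice of a model to fit data from an exponential family. *Annals of Statistics, 16*, 342–355.

Jacod, J., & Shiryaev, A. N. (2003). *Limit theorems for stochastic processes* (2nd ed.). Berlin: Springer-Verlag.

Nodelman, U., Shelton, C. R., & Koller, D. (2002). Continuous time Bayesian networks. *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence* (pp. 378–387).

Nodelman, U., Shelton, C. R., & Koller, D. (2003). Learning continuous time Bayesian networks. *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1212.2498.

Norris, J. R. (1997). *Markov chains*. Cambridge University Press.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics, 6*, 461–464.

Shpak, M., Miasojedow, B., & Rejchel, W. (2020). *Structure learning for CTBN's via penalized maximum likelihood methods*. arXiv:2006.07648.

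Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge University Press.
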